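# FINITE TERMINATION OF IDR(s) WITH SUBDOMAIN AND SCATTERED SHADOW VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $s$ dense random shadow vectors, IDR(s) solves a linear system of order $N$ in at most $\lceil N/s\rceil$ dimension reduction cycles, in exact arithmetic. Sonneveld and van Gijzen suggested shadow vectors with disjoint supports, for which the $s$ inner products together cost as much as one. We study what this choice does to termination. For fixed supports of equal size, the worst case is about $N/2$ cycles, however large $s$ is, provided $s$ is small compared with $N$. For randomly assigned supports, the expected number of cycles is $O_\delta(N/s)$ for every system, provided $s\le N^{1-\delta}$. Finally, for $s\ge3$ we construct a random shadow matrix that can be applied with $N+2sN^{4/5}$ multiplications and that retains the exact bound $\lceil N/s\rceil$ with probability $1-O(sN^{-1/5})$. With this matrix and a random initial guess, a variant of IDR(s) solves any given nonsingular system in at most $N+\lceil N/s\rceil$ matrix-vector products, with the same probability.

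**Key words.** induced dimension reduction, shadow space, finite termination, block Krylov subspaces, CountSketch

**AMS subject classifications.** 65F10, 65F50, 68W20

## 1. Introduction.

The IDR(s) method of Sonneveld and van Gijzen [10] solves a nonsymmetric system $Ax=b$ of order $N$ by driving the residual through the nested spaces

$$\mathcal G_j=(I-\omega_jA)\bigl(\mathcal G_{j-1}\cap\ker P^T\bigr).$$

Here $\mathcal G_0$ is the full Krylov space of the initial residual, and the $s$ columns of $P$ are the *shadow vectors*. We call the passage from one space to the next a *cycle*. For a dense random $P$, every cycle but the last removes $s$ dimensions, which leads to the count of $N+N/s$ matrix-vector products. ML(k)BiCGSTAB [14] has the same count. The behavior of dense random blocks is also well understood from the analysis of the block Wiedemann algorithm [7, 12].

A dense $P$ takes $sN$ numbers to store and $sN$ multiplications to apply. In [10, section 4.1] it is proposed to support each shadow vector on its own subdomain, which lowers both figures to $N$. Collignon and van Gijzen [2] used such vectors in a parallel implementation. The genericity argument does not cover them, since they form a set of dimension $N$ in a space of dimension $sN$. This raises the question that we address: *can a shadow matrix that costs one inner product remove as many dimensions as one that costs $s$?*

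The closest result known to us comes from computer algebra. Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [3] take $s$ dividing $N$ and a block $u$ made of stacked identity matrices. They prove that $u$ generates the whole space in $N/s$ steps under $DAD$. Here $D$ is a generic diagonal scaling, and the leading minors of $A$ of orders $s,2s,\dots$ must be nonzero. The condition on the minors is enforced by random Toeplitz factors. These transformations change the spectrum, which an iterative solver cannot usually afford. Peng and Vempala [8] analyze sparse Gaussian starting blocks for symmetric matrices with separated eigenvalues. We leave $A$ unchanged and assume nothing about its minors, symmetry, or Jordan structure.

Table 1.1 summarizes the results. Fixed subdomains can be worth only about two dense vectors. Randomly scattered subdomains are worth $s$ dense vectors up to a constant factor, if $s\le N^{1-\delta}$ for a fixed $\delta>0$. For $3\le s=o(N^{1/5})$, a small second stage removes the loss entirely, with probability $1-o(1)$ and at cost $(1+o(1))N$.

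TABLE 1.1. *Cycles needed in exact arithmetic. The upper bounds hold for every fixed matrix and initial residual.*

| Shadow matrix | Multiplications for $P^Tv$ | Cycles |
|---|---|---|
| Dense random [10] | $sN$ | at most $\lceil N/s\rceil$ almost surely |
| Fixed equal subdomains of even size, random entries | $N$ | worst case between $\frac N2+1$ and $\frac N2+1+\frac{N-2s}{4s-2}$ |
| Scattered subdomains | $N$ | mean at most $48N/s+s+8$, and $O_\delta(N/s)$ if $s\le N^{1-\delta}$ |
| Two stages, $s\ge3$ | $N+2sN^{4/5}$ | at most $\lceil N/s\rceil$ with probability $1-O(sN^{-1/5})$ |

Section 2 expresses the number of cycles as an observability index. Sections 3 and 4 treat fixed and scattered subdomains. Section 5 gives the two-stage construction. Section 6 converts cycles into matrix-vector products and excludes breakdown. Section 7 discusses the limits of the results.

## 2. The termination index.

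Fix $A\in\mathbb C^{N\times N}$ and $r_0\ne0$. Let $\mathcal G_0=\operatorname{span}\{A^lr_0:l\ge0\}$ and $d=\dim\mathcal G_0$. Because $\mathcal G_0$ is cyclic, it has finitely many invariant subspaces, all cyclic. Moreover, for a polynomial $\varphi\neq0$, the kernel of $\varphi(A)$ in $\mathcal G_0$ has dimension at most $\deg\varphi$. Transposes are taken without conjugation, and our random shadow matrices are real.

For a matrix $Q$ with $N$ rows and columns $q_1,\dots,q_c$, define

$$Y_j(Q)=\{y\in\mathcal G_0:\ Q^TA^ly=0\ \text{ for }0\le l<j\},$$

$$d_j(Q)=\dim Y_j(Q),\qquad t_j(Q)=d_{j-1}(Q)-d_j(Q).$$

The *termination index* $\nu(Q)$ is the least $j$ with $d_j(Q)=0$, or $\infty$ if there is none.

Assume that $\omega_j\ne0$ and that $I-\omega_jA$ is nonsingular. Put $\Omega_j(z)=\prod_{i\le j}(1-\omega_iz)$. Then

$$\mathcal G_j=\Omega_j(A)\,Y_j(P); \tag{2.1}$$

see [9]. This follows by induction, since $P^T\Omega_j(A)$ is a nonzero multiple of $P^TA^j$ on $Y_j(P)$. Thus $\nu(P)$ is the number of cycles needed to reach $\{0\}$.

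We work with the sequences

$$\sigma_j(v,y)=(v^Ty,\ v^TAy,\ \dots,\ v^TA^{j-1}y)\in\mathbb C^j.$$

The sequences that column $k$ can produce while all other columns produce zero form the space

$$O_{k,j}(Q)=\{\sigma_j(q_k,y):\ y\in\mathcal G_0,\ \sigma_j(q_i,y)=0\text{ for all }i\ne k\}.$$

Row $a$ is *active at level $j$* if $\sigma_j(e_a,y)\ne0$ for some $y\in Y_j(Q)$.

**LEMMA 2.1.** *For every $Q$ with $c$ columns and every $j\ge1$, the following hold.*

(i) *$c\ge t_1\ge t_2\ge\cdots$, and so $t_j\le N/j$. If $Q^T$ annihilates no eigenvector of $A$ in $\mathcal G_0$, then $\nu\le i+d_i$ for all $i\ge0$.*

(ii) *At least $d_j+(j-1)t_{j+1}$ rows are active at level $j$.*

(iii) *$\sum_k\dim O_{k,j}\le d-d_j$, and at most $t_j$ of the spaces $O_{k,j}$ equal $\mathbb C^j$.*

*Proof.* (i) Multiplication by $A$ induces an injection $Y_j/Y_{j+1}\to Y_{j-1}/Y_j$. If $Y_i=Y_{i+1}$, this space is invariant and lies in $\ker Q^T$, so under the stated hypothesis it is zero.

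(ii) Let $Z$ be a complement of $Y_{j+1}$ in $Y_j$. For $1\le l<j$, the map $A^l$ embeds $Z$ in $Y_{j-l}/Y_{j-l+1}$. Hence the sum $Y_j+AZ+\dots+A^{j-1}Z$ is direct and has dimension $d_j+(j-1)t_{j+1}$. Its vectors vanish in all inactive rows.

(iii) The map $y\mapsto(\sigma_j(q_k,y))_k$ has rank $d-d_j$ on $\mathcal G_0$, and its image contains $\bigoplus_kO_{k,j}$. If $O_{k,j}=\mathbb C^j$, then $e_k$ belongs to $Q^TA^{j-1}Y_{j-1}$, a space of dimension $t_j$. ∎

In particular, $\nu(P)\ge\lceil d/s\rceil$ for every $P$ with $s$ columns.

The next lemma is a form of the first-order argument for spaces of matrices of bounded rank, which goes back to Flanders [4].

**LEMMA 2.2.** *Fix $Q$, $v\in\mathbb C^N$, $k$, and $j$. For all but finitely many $\tau$,*

$$d_j(Q+\tau ve_k^T)\le\dim\{y\in Y_j(Q):\ \sigma_j(v,y)\in O_{k,j}(Q)\}.$$

*In particular, if no $\tau$ lowers $d_j$, then $\sigma_j(v,y)\in O_{k,j}(Q)$ for all $y\in Y_j(Q)$.*

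*Proof.* Let $X$ consist of the $y\in\mathcal G_0$ with $\sigma_j(v,y)\in O_{k,j}(Q)$ and $\sigma_j(q_i,y)=0$ for $i\ne k$. For $\tau\ne0$, a vector $y\in Y_j(Q+\tau ve_k^T)$ satisfies $\sigma_j(v,y)=-\sigma_j(q_k,y)/\tau$, so it lies in $X$. Thus $Y_j(Q+\tau ve_k^T)$ is the kernel in $X$ of $\sigma_j(q_k,\cdot)+\tau\sigma_j(v,\cdot)$. For all but finitely many $\tau$, this map has rank at least its rank at $\tau=0$. ∎

A member of a linear space of matrices is called *generic* if it minimizes every $d_j$ over that space, also when $\mathcal G_0$ is replaced by any of its invariant subspaces. These are finitely many maximal rank conditions. They hold on a nonempty Zariski open set, and hence almost surely when the parameters are independent real Gaussians.

## 3. Fixed subdomains.

Partition $\{1,\dots,N\}$ into sets $B_1,\dots,B_s$. A *subdomain matrix* is a matrix $P=(p_1\ \cdots\ p_s)$ in which $p_k$ vanishes outside $B_k$.

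**THEOREM 3.1.**

(i) *Let $\pi=\sum_k\lfloor|B_k|/2\rfloor$, so that $\pi\ge(N-s)/2$. There is a real symmetric positive definite $A$ such that, for almost every $r_0$, we have $d=N$ and $\nu(P)\ge\pi+1$ for every subdomain matrix $P$.*

(ii) *Let all $B_k$ have size $N/s$, and let the free entries of $P$ be independent Gaussians. For every $A$ and $r_0$, almost surely*

$$\nu(P)\le\frac N2+1+\frac{N-2s}{4s-2}.$$

*Proof.* (i) Split each $B_k$ into pairs and at most one singleton. This gives $N-\pi$ cells. Let $D$ be a positive diagonal matrix that is constant on each cell and has different values on different cells. Let $u=(1,\dots,1)^T$ and $A=D+uu^T$.

For each pair $\{a,a'\}$, the vector $e_a-e_{a'}$ is an eigenvector of $A$, with the same eigenvalue as for $D$. On the orthogonal complement of these vectors, $D$ has simple eigenvalues and $u$ has a nonzero component along each eigenvector. The remaining eigenvalues of $A$ therefore strictly interlace those of $D$. So $A$ has simple eigenvalues, and $d=N$ for almost every $r_0$.

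Let $W$ be spanned by the restrictions of the $p_k$ to the cells. It is $D$-invariant, contains the columns of $P$, and has dimension at most $N-\pi$. By induction,

$$\operatorname{range}(P\ \ AP\ \cdots\ A^{j-1}P)\subset W+\operatorname{span}(u,Du,\dots,D^{j-2}u).$$

Since $A=A^T$, we get $d_j\ge\pi-(j-1)$, which is positive for $j\le\pi$.

(ii) Almost surely $P$ is generic, $\nu(P)$ is finite, and no $p_i^T$ annihilates an invariant subspace of $\mathcal G_0$ unless that subspace vanishes on $B_i$. Put $j=\nu(P)-1$. We may assume $j\ge1$. Choose $0\ne y\in Y_j$, and replace $\mathcal G_0$ by the invariant subspace generated by $y$. Let $I$ index the subdomains on which this subspace does not vanish, and put $q=|I|$. Now $d\le qN/s$.

For $i\in I$, the sequence $(p_i^TA^ly)_{l\ge0}$ begins with $j$ zeros but is not identically zero. Its shifts show that $\sigma_j(p_i,\cdot)$ maps $\mathcal G_0$ onto $\mathbb C^j$. The kernel has dimension $d-j$ and contains $y$. Applying the other columns to this kernel gives

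$$\sum_{k\in I\setminus\{i\}}\dim O_{k,j}\le d-j-1. \tag{3.1}$$

The matrix $(y\ \ Ay\ \cdots\ A^{j-1}y)$ has rank $j$. By Lemma 2.2, its rows with indices in $B_k$ lie in $O_{k,j}$. Hence $j\le\sum_{k\in I}\dim O_{k,j}$. Summing (3.1) over $i\in I$ yields $(q-1)j\le q(d-j-1)$, so

$$j\le\frac{q(qN/s-1)}{2q-1}\le\frac{s(N-1)}{2s-1}=\frac N2+\frac{N-2s}{4s-2}.$$

The second inequality holds because its left side increases with $q\ge1$. ∎

*Remark.* The two bounds coincide when $N=2s$. Part (i) holds for all values of the entries of $P$, so randomizing the entries cannot help. We therefore randomize the supports.

## 4. Scattered subdomains.

A *scattered matrix* $C\in\mathbb R^{N\times m}$ has one nonzero entry in each row. In row $a$, its position $k_a$ is uniform on $\{1,\dots,m\}$ and its value $\tau_a$ is standard Gaussian. All these choices are independent. This is a CountSketch matrix [1] with Gaussian values.

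**THEOREM 4.1.** *For every $A$ and $r_0$, a scattered matrix with $m$ columns satisfies*

$$\mathbb E\,\nu(C)\le 48\frac Nm+m+8.$$

*If $0<\delta\le1$ and $m\le N^{1-\delta}$, then also $\mathbb E\,\nu(C)\le K_\delta N/m$, where $K_\delta$ depends only on $\delta$.*

By Lemma 2.1(ii), slow termination requires many active rows. We bound their number by deleting one row and counting the columns in which it would be active when put back.

### 4.1. Sequences and recurrences.

A polynomial $\varphi=\sum\varphi_iz^i$ of degree less than $j$ *annihilates* $(\sigma_0,\dots,\sigma_{j-1})$ if $\sum\varphi_i\sigma_i=0$. Let $0\le\mu<j$, and let $\varphi\ne0$ have degree at most $\mu$. The sequences annihilated by $\varphi,z\varphi,\dots,z^{j-\mu-1}\varphi$ form a *recurrence space of order $\mu$*.

The recurrence spaces of order one are the lines spanned by $(1,\lambda,\dots,\lambda^{j-1})$ or by $(0,\dots,0,1)$. We call these lines *exponentials*. Every recurrence space of positive order contains one. Any $j$ distinct exponentials are independent, so a subspace of dimension $h<j$ contains at most $h$ of them.

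A family of subspaces $V_j\subset\mathbb C^j$ is *hereditary* if deleting either the first or the last entry maps $V_{j+1}$ into $V_j$. The families $O_{k,j}(Q)$ and $\sigma_j(v,Y_j(Q))$ are hereditary, since deleting the first entry amounts to replacing $y$ by $Ay$. Intersections of hereditary families are hereditary.

The following is the two-variable case of the results of Macaulay and Gotzmann on Hilbert functions; see [5]. We include the short proof.

**LEMMA 4.2.** *Let $(V_j)$ be hereditary, and suppose that $\dim V_j=\mu<j$. Then $\dim V_{j+1}\le\mu$. If equality holds, $V_j$ is a recurrence space of order $\mu$.*

*Proof.* The annihilator $F$ of $V_j$ has dimension $e=j-\mu\ge1$. The annihilator of $V_{j+1}$ contains $F+zF$, whose dimension is at least $e+1$. This proves the inequality.

In case of equality, $\dim(F+zF)=e+1$. Put $F_i=\{f:f,zf,\dots,z^if\in F\}$. Multiplication by $z^{i+1}$ embeds $F_i/F_{i+1}$ in the line $(F+zF)/F$. Hence $F_{e-1}$ contains some $\varphi\ne0$. Then $\varphi,\dots,z^{e-1}\varphi$ is a basis of $F$, and $\deg\varphi\le\mu$. ∎

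The next estimate uses the cyclicity of $\mathcal G_0$. It has the form of a subspace design inequality [6], restricted to recurrence spaces.

**LEMMA 4.3.** *If $V\subset\mathbb C^j$ is a recurrence space of order $\mu$, then for every $Q$,*

$$\sum_k\dim\bigl(V\cap O_{k,j}(Q)\bigr)\le\mu\,\bigl(t_{j-\mu+1}(Q)+1\bigr).$$

*In particular, an exponential lies in at most $t_j(Q)+1$ of the spaces $O_{k,j}(Q)$.*

*Proof.* Let $X=\{y\in\mathcal G_0:\sigma_j(q_k,y)\in V\text{ for all }k\}$. The sum on the left is at most $\dim X-d_j$. If $\varphi$ defines $V$, then $\varphi(A)$ maps $X$ into $Y_{j-\mu}$, with kernel of dimension at most $\mu$. So $\dim X-d_j\le d_{j-\mu}-d_j+\mu$. Now apply Lemma 2.1(i). ∎

### 4.2. Deleting one row.

Let $Q_a$ be $C$ with row $a$ set to zero. Almost surely, $C$ and all the $Q_a$ are generic for their sparsity patterns, and $C^T$ annihilates no eigenvector in $\mathcal G_0$. We ignore the exceptional null sets. Define the *gain* of row $a$ by

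$$\gamma_a(j)=d_j(Q_a)-d_j(C)\ge0.$$

**LEMMA 4.4.** *For each $k$ and $j$, we have $\sum_{a:\,k_a=k}\gamma_a(j)\le\dim O_{k,j}(C)$. Consequently $\sum_a\gamma_a(j)\le N$.*

*Proof.* Fix all columns but the $k$th, and let $X\subset\mathcal G_0$ be the space on which their sequences of length $j$ vanish. Regard the entries $\tau_a$ of the $k$th column $c_k$ as variables. The matrix of $\sigma_j(c_k,\cdot)$ on $X$ is linear in these variables. Its maximal rank is $o=\dim O_{k,j}(C)$, and its maximal rank on the hyperplane $\tau_a=0$ is $o-\gamma_a(j)$.

Expansion in powers of $\tau_a$ shows that every minor of order $o$ is divisible by $\tau_a^{\gamma_a(j)}$. A nonzero such minor has degree $o$, which gives the first claim. The second follows from Lemma 2.1(iii). ∎

**PROPOSITION 4.5.** *For every integer $J\ge8N/m$,*

$$\mathbb E\,d_{4J}(C)\le8\,\mathbb E\,t_J(C)+2J+2. \tag{4.1}$$

*Proof.* In this proof, $d_j$, $t_j$, and activity refer to $C$ unless another matrix is shown. If $4J\ge N$, then $d_{4J}=0$. We may therefore assume $4J<N$, and so $m>32$.

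Let $M_a$ count the levels $j\in[4J,5J)$ at which row $a$ is active. By Lemma 2.1(ii),

$$\sum_aM_a\ge Jd_{5J}+J(d_{4J}-d_{5J})=Jd_{4J}. \tag{4.2}$$

Fix $a$ and write

$$Q=Q_a,\qquad L_j=\sigma_j(e_a,Y_j(Q)),\qquad h(j)=\dim L_j,\qquad V_{k,j}=L_j\cap O_{k,j}(Q).$$

These objects are independent of $(k_a,\tau_a)$. The condition $\sigma_j(e_a,y)=0$ cuts out the same subspace of $Y_j(C)$ as of $Y_j(Q)$, and its dimension is $d_j(Q)-h(j)$. Together with Lemma 2.2, this gives

$$h(j)-\dim V_{k_a,j}\le\gamma_a(j)\le h(j). \tag{4.3}$$

If $a$ is active at level $j$, the second inequality is strict, and hence $V_{k_a,j}\ne\{0\}$.

Call $a$ *heavy* if $h(J)=J$, and *light* otherwise.

*Step 1: there are few heavy rows.* By Lemma 2.1(iii), at most $2N/J\le m/4$ columns have $\dim O_{k,J}(Q)>J/2$. Given $Q$, a heavy row therefore has $\gamma_a(J)\ge J/2$ with probability at least $3/4$.

If $a$ is heavy, then $O_{k_a,J}(C)\supset L_J=\mathbb C^J$. At most $t_J$ columns of $C$ have this property. By Lemma 4.4, each of them contains at most two rows with $\gamma_a(J)\ge J/2$. The expected number of heavy rows is thus at most $\frac83\mathbb E\,t_J$, and

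$$\mathbb E\sum_{a\text{ heavy}}M_a\le3J\,\mathbb E\,t_J. \tag{4.4}$$

*Step 2: a light row obeys a recurrence whose order is controlled by its gain.* Let $a$ be light. By Lemma 4.2, $h(j)$ is nonincreasing and less than $J$ for $j\ge J$. Hence at least $J$ levels $j\in[2J,4J)$ satisfy $h(j+1)=h(j)$. At each of them, $L_j$ is a recurrence space of order $h(j)$. Since $t_J(Q)\le N/J\le m/8$, Lemma 4.3 gives

$$\sum_k\dim V_{k,j}\le h(j)\,(m/8+1)\le h(j)\,m/2.$$

By (4.3), $\mathbb E[\gamma_a(j)\mid Q]\ge h(j)/2$ at these levels.

Let $\mu_a$ be the value of $h$ at the last such level, and put $w_a=J^{-1}\sum_{j=2J}^{4J-1}\gamma_a(j)$. Then

$$\mu_a\le2\,\mathbb E[w_a\mid Q],\qquad\sum_aw_a\le2N, \tag{4.5}$$

the second by Lemma 4.4. By heredity, $L_{4J}$ is contained in a recurrence space of order $\mu_a$.

*Step 3: a light row is seldom active.* For fixed $k$, the dimension of $V_{k,j}$ is nonincreasing for $j\ge4J$. It drops at no more than $\dim V_{k,4J}$ levels. At every other level where $V_{k,j}\ne\{0\}$, Lemma 4.2 shows that $V_{k,j}$ contains an exponential.

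Lemma 4.3 bounds both contributions. First, $\sum_k\dim V_{k,4J}\le\mu_a(t_{3J}(Q)+1)$. Second, $L_j$ contains at most $\mu_a$ exponentials, and each lies in at most $t_j(Q)+1$ of the spaces $V_{k,j}$. Averaging over $k_a$, we obtain

$$\mathbb E[M_a\mid Q]\le\frac{\mu_a\psi_a}{m},\qquad \psi_a=t_{3J}(Q)+1+\sum_{j=4J}^{5J-1}\bigl(t_j(Q)+1\bigr).$$

For a light row and $j\ge J$, (4.3) gives $d_j\le d_j(Q)\le d_j+J$. Therefore

$$Jt_{3J}(Q)\le d_{2J}(Q)-d_{3J}(Q)\le Jt_J+J,$$

$$\sum_{j=4J}^{5J-1}t_j(Q)\le d_{4J-1}(Q)\le d_{4J}+t_J+J.$$

So $\psi_a\le\Psi:=d_{4J}+2t_J+2J+2$, and $\Psi$ does not depend on $a$. Lightness, $\mu_a$, and $\psi_a$ are determined by $Q_a$. Hence (4.5) yields

$$\mathbb E\sum_{a\text{ light}}M_a\le\frac2m\,\mathbb E\sum_{a\text{ light}}w_a\psi_a\le\frac{4N}m\,\mathbb E\,\Psi\le\frac J2\,\mathbb E\,\Psi. \tag{4.6}$$

Combining (4.2), (4.4), and (4.6) gives

$$\mathbb E\,d_{4J}\le4\,\mathbb E\,t_J+\tfrac12\mathbb E\,d_{4J}+J+1,$$

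which is (4.1). ∎

*Proof of Theorem 4.1.* By Lemma 2.1(i) and (4.1), every integer $J\ge8N/m$ satisfies

$$\mathbb E\,\nu(C)\le6J+2+8\,\mathbb E\,t_J. \tag{4.7}$$

Taking $J_0=\lceil8N/m\rceil$ and using $t_{J_0}\le m/8$ proves the first bound.

Now let $m\le N^{1-\delta}$. Since $t_{8J}\le d_{4J}/(4J)$, inequality (4.1) implies

$$\mathbb E\,t_{8J}\le\frac2J\,\mathbb E\,t_J+1\le\tfrac14N^{-\delta}\,\mathbb E\,t_J+1\qquad(J\ge J_0).$$

After $i=\lceil1/\delta\rceil$ iterations, $\mathbb E\,t_J\le\frac14+\frac43<2$ for $J=8^iJ_0$. As $J_0\le9N/m$, (4.7) gives the second bound with $K_\delta=54\cdot8^i+18$. ∎

## 5. Recovering the exact bound.

We now scatter the rows over many more than $s$ subdomains, and then combine the resulting columns with a small dense matrix $R$. The first lemma shows that the constant of Theorem 4.1 then affects only a lower-order term.

**LEMMA 5.1.** *Let $C$ be any matrix with $\nu(C)<\infty$. Let $P$ be generic among the matrices $CR$ with $s$ columns. Then*

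$$\nu(P)\le\lceil d/s\rceil+\nu(C)-1.$$

*Proof.* Put $e=\lceil d/s\rceil-1$ and $j=e+\nu(C)$. Suppose that $0\ne y\in Y_j(P)$. Then $d_{e+1}(P)\ge1$, so

$$\sum_k\dim O_{k,e+1}(P)\le d-1<s(e+1).$$

Some $O_{k,e+1}(P)$ is therefore annihilated by a polynomial $\varphi\ne0$ of degree at most $e$.

By Lemma 2.2, $\sigma_j(c,y)\in O_{k,j}(P)$ for every column $c$ of $C$. By heredity, $C^TA^l\varphi(A)y=0$ for $l<\nu(C)$, and so $\varphi(A)y=0$. The invariant subspace generated by $y$ is then spanned by $y,\dots,A^{e-1}y$ and lies in $\ker P^T$. It contains an eigenvector. This contradicts genericity, because $C^T$ annihilates no eigenvector in $\mathcal G_0$. ∎

With $C=I$ this recovers the known result for dense shadow vectors. With a scattered $C$ having $\lceil7\sqrt N\rceil$ columns and a Gaussian $R$, Theorem 4.1 gives, for every $s\ge1$,

$$\mathbb E\,\nu(CR)\le N/s+14\sqrt N+9. \tag{5.1}$$

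To remove the excess, we append randomly chosen unit vectors to $C$. For the rest of this section put $j=\lceil N/s\rceil$, and define the *defect*

$$\Delta(C)=\min_R d_j(CR),$$

where $R$ ranges over the matrices with $s$ columns. The minimum is the same for real and complex $R$. We need to know that many unit vectors lower a positive defect.

**LEMMA 5.2.** *Let $s\ge3$, and let $\ell$ be an integer with $\nu(C)\le\ell\le j/6$. If $\Delta(C)>0$, then at least $j/(6\ell)$ indices $a$ satisfy $\Delta\bigl((C\ \ e_a)\bigr)<\Delta(C)$.*

*Proof.* Let $T$ be the set of these indices. Consider $P=CR$, with $R$ in a small complex neighborhood on which $P$ is generic. Since $d_j(P)>0$, there is a vector $0\ne y\in Y_j(P)$. Since $d-d_j(P)<sj$, there are polynomials $f_1,\dots,f_s$ of degree less than $j$, not all zero, with

$$\sum_kp_k^Tf_k(A)=0\quad\text{on }\mathcal G_0. \tag{5.2}$$

Both $y$ and $(f_k)$ lie in kernels of matrices of locally constant rank. We may thus choose them to depend analytically on $R$, and assume $f_1\ne0$.

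By (5.2), $f_k$ annihilates $O_{k,j}(P)$. For $a\notin T$, Lemma 2.2 gives $\sigma_j(e_a,y)\in O_{k,j}(P)$ for every $k$. Hence the vectors

$$u_k=f_k(A)y,\qquad k=1,\dots,s,$$

vanish outside $T$ throughout the neighborhood. The derivative of $R\mapsto(u_1,\dots,u_s)$ therefore has rank at most $s|T|$. We bound this rank from below at a fixed $R$.

Let $d'$ be the dimension of the invariant subspace generated by $y$. Lemma 5.1, applied in that subspace, gives $j+1\le\lceil d'/s\rceil+\ell-1$. So $d'>s(j-\ell)\ge5sj/6$. Because $s\ge3$,

$$d-2j\ge d'-2j>sj/6. \tag{5.3}$$

Let a dot denote the derivative in a direction $\dot R$ for which all $\dot u_k$ vanish. Then $\dot f_k(A)y+f_k(A)\dot y=0$ for every $k$. Eliminating $\dot y$ gives

$$(f_1\dot f_k-f_k\dot f_1)(A)\,y=0.$$

This polynomial has degree less than $2j<d'$, so $f_1\dot f_k=f_k\dot f_1$.

Differentiate (5.2) and evaluate at $f_1(A)v$, with $v\in\mathcal G_0$. The terms containing $\dot f_k$ sum to $\sum_kp_k^Tf_k(A)\dot f_1(A)v$, which is zero by (5.2). What remains is

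$$\sum_k\dot p_k^{\,T}f_k(A)f_1(A)=0\quad\text{on }\mathcal G_0. \tag{5.4}$$

Thus the linear map that sends an arbitrary $\dot R$ to the left side of (5.4) has rank at most $s|T|$.

Varying only the first column of $\dot R$ shows that this rank is at least $\dim C^TZ$, where $Z=f_1(A)^2\mathcal G_0$. The space $Z$ is invariant, and $\dim Z>sj/6$ by (5.3). Since $\nu(C)\le\ell$, the map $v\mapsto(C^TA^lv)_{l<\ell}$ embeds $Z$ in $(C^TZ)^\ell$. We conclude that $s|T|\ge\dim Z/\ell>sj/(6\ell)$. ∎

A *two-stage matrix* with parameter $m$ is a product

$$P=(C\ \ E)\,R.$$

Here $C$ is scattered with $m$ columns, $E$ consists of $m$ independent uniformly chosen columns of the identity, and $R$ is a $2m\times s$ standard Gaussian matrix. The three factors are independent. Computing $P^Tv$ takes $N+2ms$ multiplications. Storing $P$ takes $N+2ms$ numbers and $N+m$ indices.

**THEOREM 5.3.** *Let $s\ge3$, $0<\delta\le1$, and $m\le N^{1-\delta}$. For every $A$ and $r_0$, a two-stage matrix satisfies*

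$$\Pr\bigl[\nu(P)>\lceil N/s\rceil\bigr]\le(6K_\delta+2)\,\frac{sN}{m^{3/2}}.$$

*Proof.* Put $\ell=\lfloor\sqrt m/(6s)\rfloor$, so that $\ell\le j/6$. By Theorem 4.1 and Markov's inequality,

$$\Pr[\nu(C)>\ell]\le\frac{K_\delta N}{m(\ell+1)}\le6K_\delta\frac{sN}{m^{3/2}}.$$

Condition on a $C$ with $\nu(C)\le\ell$. By Lemma 5.1, a generic $CR$ has termination index less than $j+\ell$. Each cycle removes at most $s$ dimensions, so $\Delta(C)<s\ell\le\sqrt m/6$.

Append the columns of $E$ one at a time. Neither $\nu$ nor $\Delta$ can increase. By Lemma 5.2, while the defect is positive, each new column lowers it with conditional probability at least

$$\frac{j}{6\ell N}\ge\frac1{6s\ell}\ge\frac1{\sqrt m}.$$

The probability that the final defect is positive is therefore at most $\Pr[X<\sqrt m/6]$, where $X$ is binomial with parameters $m$ and $1/\sqrt m$. By Chebyshev's inequality, this is at most $2/\sqrt m\le2sN/m^{3/2}$. If the final defect is zero, a Gaussian $R$ gives $d_j(P)=0$ almost surely. ∎

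*Remark.* When $d=N$, no shadow matrix with $s$ columns has $\nu(P)<\lceil N/s\rceil$. In this case the theorem attains the optimal number of cycles.

## 6. The algorithm and its operation count.

The prototype in [10] breaks down when a cycle removes fewer than $s$ dimensions. The algorithm in Figure 6.1 shortens such cycles instead. It is essentially the biorthogonal variant of [11], combined with the suggestion in [10, section 4.3] to discard shadow vectors that have become redundant.

```
x = x0;  r = b − A x
for j = 0, 1, 2, ...
    if j > 0:  x = x + ω_j r;  r = r − ω_j A r
    G' = [ ];  U' = [ ]
    while Pᵀr ≠ 0
        if j = 0:  u = r
        else:      solve (PᵀG) c = Pᵀr;  u = U c + ω_j (r − G c)
        g = A u
        subtract a combination of the columns of (G', U') from (g, u)
            so that Pᵀg vanishes at the earlier pivots of this cycle
        pivot k = first index with p_kᵀg ≠ 0;  α = p_kᵀr / p_kᵀg
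        r = r − α g;  x = x + α u
        append g to G' and u to U'
    if r = 0:  stop
    G = G';  U = U'
```

FIG. 6.1. *IDR(s) with cycles of variable length.*

The algorithm stores $O(s)$ vectors. It needs one application of $P^T$ per product with $A$, since all other images under $P^T$ follow by linearity. Almost sure absence of breakdown is known for related methods [13]. We prove it here for an arbitrary fixed $P$.

**THEOREM 6.1.** *Fix a nonsingular $A$, a vector $b$, and a matrix $P$. Let $\omega_j\ne0$, with $I-\omega_jA$ nonsingular. For almost every $x_0$, taken real if the system is real, the following holds. If $\nu(P)<\infty$, then the algorithm does not break down, and it finds the solution after exactly $d+\nu(P)$ products with $A$.*

*Proof.* Starting from $\mathcal G_0$, impose the conditions $p_k^TA^jy=0$ one at a time, ordered first by $j$ and then by $k$. Omit those implied by earlier ones. This gives a flag

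$$\mathcal G_0=\mathcal F_0\supset\mathcal F_1\supset\dots\supset\mathcal F_d=\{0\},\qquad\dim\mathcal F_i=d-i,$$

which includes every $Y_j$. It depends on $r_0$ only through $\mathcal G_0$. We first show that almost every $r_0$ satisfies

$$A^e\theta(A)r_0\notin\mathcal F_i\quad\text{for }e\in\{0,1\},\ 1\le i\le d,\ \theta\ne0,\ \deg\theta<i. \tag{6.1}$$

Fix $e$, $i$, and $r_0$. Let $w_1,\dots,w_i$ be functionals on $\mathcal G_0$ with common kernel $\mathcal F_i$. The vectors $(A-\zeta I)^{-1}A^er_0$ span $\mathcal G_0$ as $\zeta$ varies. Their images under the $w_l$ are thus linearly independent rational functions of $\zeta$, whose Wronskian has finitely many zeros.

Away from these zeros and the eigenvalues, the vector $(A-\zeta I)^{-i}r_0$ generates $\mathcal G_0$ and satisfies (6.1) for the given $e$ and $i$. By Fubini's theorem, a single real $\zeta$ has this property for almost every $r_0$ with $\nu(P)<\infty$. Since $(A-\zeta I)^{-i}$ is invertible, the exceptional set for (6.1) is null.

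Assume (6.1). We prove two statements by induction on the total number $i$ of passes through the inner loop.

1. In cycle $j$, we have $r=\Omega_j(A)\psi(A)r_0$, where $\deg\psi=i$, $\psi(0)=1$, and $\psi(A)r_0\in\mathcal F_i$.
2. If pass $i$ belongs to cycle $j$, it appends $g=\Omega_j(A)\theta(A)r_0$, where $\deg\theta=i$, $\theta(0)=0$, and $\theta(A)r_0\in\mathcal F_{i-1}\setminus\mathcal F_i$. Its pivot corresponds to the condition that defines $\mathcal F_i$ in $\mathcal F_{i-1}$.

For $i<d$, (6.1) gives $\psi(A)r_0\notin\mathcal F_{i+1}$. Hence cycle $j$ ends precisely when $\mathcal F_i=Y_{j+1}$. Its $t_{j+1}$ columns then have independent images under $P^T$, which span $P^T\mathcal G_j$. Since $\mathcal G_{j+1}\subset\mathcal G_j$, the systems for $c$ in the next cycle are solvable.

Consider pass $i+1$, in a cycle $j>0$. The vector $v=r-Gc$ lies in $\mathcal G_{j-1}\cap\ker P^T$, so

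$$g=r-(I-\omega_jA)v\in\mathcal G_j.$$

Write $Gc=\Omega_{j-1}(A)\eta(A)r_0$, where $\deg\eta\le i$ and $\eta(0)=0$. Substitution gives $g=\Omega_j(A)\theta(A)r_0$ with $\theta=\omega_jz\psi+\eta$. For $j=0$ the same holds with $\theta=z\psi$. In both cases $\deg\theta=i+1$, $\theta(0)=0$, and $\theta(A)r_0\in Y_j$.

Eliminating the earlier pivots preserves these properties and moves $\theta(A)r_0$ into $\mathcal F_i$. By (6.1) with $e=1$, this vector is not in $\mathcal F_{i+1}$. So the pivot is as claimed, $\alpha$ is defined and nonzero, and the new residual satisfies statement 1.

The residual first vanishes at $i=d$, which occurs in cycle $\nu(P)-1$. One product is used for $r_0$, one in each of the $d$ passes, and one at the start of each cycle with $j>0$. The total is $d+\nu(P)$. ∎

For the matrix of Theorem 3.1(i), with subdomains of even size, the algorithm thus needs at least $3N/2+1$ products, whatever the value of $s$. Scattered subdomains need at most $N+48N/s+s+8$ products on average, for every nonsingular system. The two-stage matrix gives the following result.

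**COROLLARY 6.2.** *Let $A$ be nonsingular, let $s\ge3$, and let the $\omega_j$ be as in Theorem 6.1. Choose a Gaussian $x_0$ and, independently, a two-stage matrix $P$ with $m=\lfloor N^{4/5}\rfloor$. With probability $1-O(sN^{-1/5})$, the algorithm solves $Ax=b$ in exact arithmetic with at most*

$$N+\lceil N/s\rceil$$

*products with $A$. The implied constant is absolute. Each application of $P^T$ takes at most $N+2sN^{4/5}$ multiplications.*

*Proof.* Apply Theorem 5.3 with $\delta=1/5$, conditionally on $x_0$. Apply Theorem 6.1 conditionally on $P$. ∎

## 7. Concluding remarks.

For $3\le s=o(N^{1/5})$, the termination bound of IDR(s) holds with high probability for a shadow matrix that asymptotically costs one inner product. The choice of supports is essential: every fixed partition into $o(N)$ subdomains admits a symmetric positive definite system that needs about $N/2$ cycles or more.

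These results concern termination in exact arithmetic. They give no bounds on residual norms or rounding errors, and we have not tested the constructions numerically. The constants $K_\delta$ are large, so Theorem 5.3 is an asymptotic statement, whereas (5.1) has moderate constants. The savings are in applying and storing $P$. The vector updates still cost $O(sN)$ operations per product with $A$.

We leave two questions open. The proof of Theorem 5.3 uses $s\ge3$ in (5.3), and for $s=2$ we have only the bounds that follow from Lemma 5.1. We also do not know whether a scattered matrix without a second stage has expected termination index at most $(1+o(1))N/s$, for fixed $s$ and uniformly in $A$.
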